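\documentclass[11pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Optimal control of a large dam: an elementary proof]
{Optimal control of a large dam:\\ an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of capacity $L$ has Poisson input. Its output has an adjustable
load $\rho_1$ up to the level $L$ and a fixed load $\rho_2<1$ above it.
Emptiness and overflow incur costs proportional to $L$. A theorem of
Abramov describes the choice of $\rho_1$ that is optimal as
$L\to\infty$, assuming that the second moment of the adjustable output
intervals converges, and their third moment stays bounded, as
$\rho_1\to1$. We give a short proof under these assumptions. One counting
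identity and Chebyshev's inequality cover loads below, at and above one
together. Two of the three cases of the theorem are proved as originally
stated. In the third the original cost functional is shown to be
incorrect, and the case is proved with the correct functional.
\end{abstract}

\maketitle

\section{\bf Introduction}

This paper concerns the control problem for a large dam posed by Abramov
\cite{A07}. The water content $q_t$, measured from the lower level of the
dam, is the number of customers in a single-server queue with Poisson
arrivals of rate $\lambda$. The upper level is an integer $L\geq1$. A
service that starts with at most $L$ customers present has distribution
$B_1(x)$, and any other service has distribution $B_2(x)$. Both have
positive finite means. Put
\[
\rho_i=\lambda\int_0^\infty x\,\mathrm{d}B_i(x),\qquad
\rho_{1,k}=\lambda^k\int_0^\infty x^k\,\mathrm{d}B_1(x).
\]
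The rate $\lambda$ and the distribution $B_2$ are fixed, with $\rho_2<1$.
The cost is
\[
J=J(L)=L(j_1p_1+j_2p_2),
\]
where $j_1,j_2$ are positive constants,
$p_1=\lim_{t\to\infty}\Prob\{q_t=0\}$, and $p_2$ is the limiting
probability that a $B_2$-service is in progress.

This $p_2$ is the quantity computed in \cite[(2.9)]{A07}, and it is so
described in \cite[Section 1]{Acosts}. The definition written in
\cite{A07} is instead $p_2^*=\lim_{t\to\infty}\Prob\{q_t>L\}$. The two
differ, because the level can pass $L$ during a $B_1$-service. We shall
see that $p_2=\rho_2p_2^*$, so one proof serves for both.

The distribution $B_1$ is chosen from a family $\mathcal B$. We use the
moment conditions of \cite{A07} in the following form.

\smallskip
\noindent{\bf Condition A.} \emph{Every number close enough to $1$ is the
load $\rho_1$ of a member of $\mathcal B$. There is a constant $v$ such
that $\rho_{1,2}\to v$ and $\limsup\rho_{1,3}<\infty$ along every sequence
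in $\mathcal B$ with $\rho_1\to1$.}
\smallskip

The constant $v$ is denoted by $\widetilde\rho_{1,2}$ in \cite{A07}. Since
$\rho_{1,2}\geq\rho_1^2$, we have $v\geq1$. A \emph{control} is a choice of
$B_1\in\mathcal B$ for each $L$. As in \cite{A07}, optimality is
asymptotic: a control is \emph{optimal} if $\lim_{L\to\infty}J(L)$ exists
and does not exceed the lower limit of the cost of any other control.

Theorem 5.1 of \cite{A07} says that the optimal load is $1$, $1+\delta$ or
$1-\delta$ according as $j_1$ is equal to, greater than or less than
$j_2\rho_2/(1-\rho_2)$. In the last two cases $L\delta$ tends to the
minimizer of an explicit functional, $J^{upper}$ or $J^{lower}$. The proof
there passes through the busy period of the $M/GI/1/L$ queue. It then uses
Tak\'acs' theorem on convolution recurrences \cite{Takacs}, an expansion
of the root of a functional equation for $\rho_1=1+\delta$, and the
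Hardy--Littlewood Tauberian theorem for $\rho_1=1-\delta$. The extensions
to water costs and batch input \cite{Acosts,Abatch} also treat the three
cases separately, and use further Tauberian theorems. Related heavy-traffic
limits are given by Whitt \cite{Whitt} for finite waiting rooms, and by
Kobayashi, Miyazawa and Sakuma \cite{KMS} for state-dependent queues that
are nearly critical at every level.

Our proof starts from two classical ideas. The first is the level-crossing
recursion for the $M/GI/1$ queue (see Tijms \cite{Tijms}), of which
\eqref{count} below is a summed form. The second is to view the
Pollaczek--Khinchine formula as a geometric sum and to apply the law of
large numbers, as in R\'enyi's theorem on such sums (see \cite{BG,Kal}).
That representation needs $\rho_1<1$. We stop the sum after finitely many
terms and bound the remainder by monotonicity, which works for every load.
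The signed parameter $\lim L(\rho_1-1)$ already appears in \cite{Abatch}.

The resulting proof has the following features.
\smallskip

$\bullet$ It needs no transforms, characteristic roots, Tauberian theorems
or diffusion limits, and the asymptotic analysis is not divided into
cases.
\smallskip

$\bullet$ The optimal control is compared with all controls, including
those for which $L(\rho_1-1)$ is unbounded or has no limit.
\smallskip

$\bullet$ It gives the first two cases of \cite[Theorem 5.1]{A07} as
stated, and the third with a corrected $J^{lower}$. With the functional
\cite[(5.3)]{A07} the third case is false.
\smallskip

Section 2 derives the counting identity, and Section 3 obtains the limits
of $Lp_1$ and $Lp_2$ from it. Section 4 solves the control problem.
Section 5, which is not part of the proof, shows that the correction is
necessary. Section 6 contains concluding remarks.

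\section{\bf The state-dependent queue and its characteristics at
departure epochs}

Suppose that a departure leaves $X$ customers behind. The next service
starts with $Z=\max(X,1)$ customers. If $A$ customers arrive during that
service, the next departure leaves $X'=Z+A-1$. This defines an irreducible
Markov chain. Its mean increment is finite in every state and equals
$\rho_2-1<0$ outside the finite set $\{0,\ldots,L\}$, so it is positive
recurrent by Foster's criterion \cite[Chapter I]{Asm}. From now on $X$ has
the stationary distribution, and
\[
p=\Prob\{X=0\}>0,\qquad u=\Prob\{X>L\}=\Prob\{Z>L\}<1.
\]

\begin{lem}\label{lemcount}
For every $n\geq1$,
\begin{equation}\label{count}
\Prob\{X\leq n\}=p+\sum_{k\geq0}\Prob\{A>k,\ Z+k\leq n\}.
\end{equation}
Moreover,
\begin{equation}\label{balance}
(1-\rho_2)u=p+(\rho_1-1)(1-u),
\end{equation}
and
\begin{equation}\label{time}
p_1=p,\qquad p_2=\rho_2u,\qquad p_2^*=u.
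\end{equation}
\end{lem}

\begin{proof}
Let $f(x)=\min(x,n+1)$. Then
\begin{align*}
f(X+1)-f(Z)&=\ind\{1\leq X\leq n\},\\
f(Z+A)-f(Z)&=\sum_{k\geq0}\ind\{A>k,\ Z+k\leq n\}.
\end{align*}
Since $Z+A=X'+1$ is distributed as $X+1$, the left-hand sides have the
same mean. This is \eqref{count}. Letting $n\to\infty$ gives
\begin{equation}\label{total}
1=p+\E A=p+\rho_1(1-u)+\rho_2u,
\end{equation}
which rearranges to \eqref{balance}.

It remains to pass to continuous time. Between two successive departures,
the mean times spent idle, in $B_1$-service and in $B_2$-service are
$p/\lambda$, $\rho_1(1-u)/\lambda$ and $\rho_2u/\lambda$. By \eqref{total}
their sum is $1/\lambda$. Given $Z$, the mean time of the service spent at
the level $Z+k$ is $\Prob\{A>k\mid Z\}/\lambda$, because
$\lambda\int_0^x\mathrm{e}^{-\lambda s}(\lambda s)^k/k!\,\mathrm{d}s$ is
the probability of more than $k$ arrivals in time $x$. So by \eqref{count}
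the mean time between departures spent with $q_t\leq L$ is
$(1-u)/\lambda$.

The queue regenerates whenever it empties. In one cycle the chain makes on
average $\Prob\{X=i\}/p$ visits to $i$, so the mean times per cycle are
the above means divided by $p$. The cycle length thus has finite mean, and
it has a density because of the exponential idle period. For such a
regenerative process, the limiting probability of a set of states is the
mean time spent there per cycle divided by the mean cycle length
\cite[Chapter VI]{Asm}. This gives \eqref{time}.
\end{proof}

\section{\bf Asymptotic analysis of $p_1$ and $p_2$ for loads close to one}

Let $A_1$ be the number of arrivals during a $B_1$-service. Its first
three factorial moments are $\rho_1$, $\rho_{1,2}$ and $\rho_{1,3}$. Hence
\[
\Prob\{Y=k\}=\frac{\Prob\{A_1>k\}}{\rho_1},\qquad k=0,1,\ldots,
\]
is a probability distribution. Summing $k$ and $k(k-1)$ over $0\leq k<A_1$
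shows that
\begin{equation}\label{moments}
\E Y=\frac{\rho_{1,2}}{2\rho_1},\qquad
\E Y(Y-1)=\frac{\rho_{1,3}}{3\rho_1}.
\end{equation}
Let $S_m$ be the sum of $m$ independent copies of $Y$, with $S_0=0$, and
put
\[
\theta_m=\Prob\{S_m<L\},\qquad G_m=1+\rho_1+\cdots+\rho_1^{m-1}.
\]
Note that $\theta_m>0$, since $\Prob\{Y=0\}>0$.

\begin{lem}\label{lembounds}
For every $m\geq1$,
\begin{equation}\label{bounds}
\frac{1-\rho_1^m\theta_m}{G_m}\leq\frac{p}{1-u}\leq\frac{1}{\theta_mG_m}.
\end{equation}
\end{lem}

\begin{proof}
Let $F(n)=\Prob\{Z\leq n\}$. It vanishes for $n\leq0$ and equals
$\Prob\{X\leq n\}$ for $n\geq1$. If $n\leq L$, only $B_1$-services
contribute to the sum in \eqref{count}. Therefore
\begin{equation}\label{renewal}
F(n)=p\,\ind\{n\geq1\}+\rho_1\E F(n-Y)\qquad\text{for all integers }n\leq L.
\end{equation}
Start from $n=L$ and apply this equation $m$ times:
\[
F(L)=p\sum_{i=0}^{m-1}\rho_1^i\theta_i+\rho_1^m\E F(L-S_m).
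\]
Here $\theta_m\leq\theta_i\leq1$ and
$0\leq F(L-S_m)\leq F(L)\ind\{S_m<L\}$. Thus
\[
p\,\theta_mG_m\leq F(L)\leq p\,G_m+\rho_1^m\theta_mF(L),
\]
which is \eqref{bounds}, since $F(L)=1-u$.
\end{proof}

Define
\[
\psi(c)=\left(\int_0^{2/v}\mathrm{e}^{cs}\,\mathrm{d}s\right)^{-1}
=\frac{c}{\mathrm{e}^{2c/v}-1}.
\]
Here and below, values at zero are taken by continuity, so $\psi(0)=v/2$.

\begin{thm}\label{thmlimit}
Assume $\rho_2<1$ and Condition A. Let $L\to\infty$, possibly along a
subsequence, and suppose that $L(\rho_1-1)\to c$ for some real $c$. Then
\begin{equation}\label{limits}
Lp\to\psi(c),\qquad (1-\rho_2)Lu\to\psi(c)+c.
\end{equation}
\end{thm}

\begin{proof}
Fix $t>0$ and take $m=\lceil tL\rceil$. Uniformly in $i\leq m$ we have
$\rho_1^i=\mathrm{e}^{ci/L}(1+o(1))$, so
\[
\rho_1^m\to\mathrm{e}^{ct},\qquad
\frac{G_m}{L}\to g(t):=\int_0^t\mathrm{e}^{cs}\,\mathrm{d}s.
\]
By \eqref{moments} and Condition A, the mean of $S_m/L$ tends to $tv/2$
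and its variance is $O(1/L)$. By Chebyshev's inequality, $\theta_m\to1$ if
$t<2/v$ and $\theta_m\to0$ if $t>2/v$. Hence \eqref{bounds} gives, for
$0<t_1<2/v<t_2$,
\[
\frac1{g(t_2)}\leq\liminf\frac{Lp}{1-u}\leq\limsup\frac{Lp}{1-u}
\leq\frac1{g(t_1)}.
\]
Letting $t_1$ and $t_2$ tend to $2/v$, we obtain $Lp/(1-u)\to\psi(c)$. Now
\eqref{balance} yields $(1-\rho_2)Lu/(1-u)\to\psi(c)+c$. In particular
$u\to0$, and \eqref{limits} follows.
\end{proof}

\section{\bf Solution of the control problem}

We keep the assumptions $\rho_2<1$ and Condition A, and put
\[
\kappa=\frac{\rho_2}{1-\rho_2}\,j_2>0.
\]
By \eqref{time},
\begin{equation}\label{cost}
J=j_1Lp+\kappa(1-\rho_2)Lu.
\end{equation}
If $L(\rho_1-1)\to c$, then by Theorem \ref{thmlimit} the cost tends to
\begin{equation}\label{Phi}
\Phi(c)=(j_1+\kappa)\psi(c)+\kappa c
=\frac{j_1+\kappa}{2}\,c\coth\frac cv-\frac{j_1-\kappa}{2}\,c.
\end{equation}
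The two halves of this function are, for $C\geq0$,
\begin{align}
J^{upper}(C)&=\Phi(C)
=C\,\frac{j_1+\kappa\,\mathrm{e}^{2C/v}}{\mathrm{e}^{2C/v}-1},
\label{upper}\\
J^{lower}(C)&=\Phi(-C)
=C\,\frac{j_1\mathrm{e}^{2C/v}+\kappa}{\mathrm{e}^{2C/v}-1}.
\label{lower}
\end{align}
Formula \eqref{upper} coincides with \cite[(5.2)]{A07}, and \eqref{lower}
replaces \cite[(5.3)]{A07}.

\begin{lem}\label{lemconvex}
The function $\Phi$ has a unique minimizer $c^*$ on the real line, and
$c^*$ has the sign of $j_1-\kappa$.
\end{lem}

\begin{proof}
The function $h(x)=x\coth x$ is smooth and even, and $h(x)\geq|x|$. For
$x\neq0$ we have $h''(x)=2(x\coth x-1)/\sinh^2x>0$. So $\Phi$ is strictly
convex, $\Phi(c)\geq\min(j_1,\kappa)|c|$, and $\Phi'(0)=(\kappa-j_1)/2$.
The first two facts give the unique minimizer, and the third gives its
sign.
\end{proof}

\begin{lem}\label{lemall}
Every control satisfies $\liminf J(L)\geq\Phi(c^*)$. Moreover,
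$J(L)\to\Phi(c^*)$ if and only if $L(\rho_1-1)\to c^*$.
\end{lem}

\begin{proof}
Suppose that $J(L)$ tends to a finite limit $a$ along a subsequence. By
\eqref{cost}, both $p$ and $u$ are $O(1/L)$ along it, so $L(\rho_1-1)$ is
bounded there by \eqref{balance}. By Theorem \ref{thmlimit}, each limit
point $c$ of this bounded sequence satisfies $\Phi(c)=a$. Thus
$a\geq\Phi(c^*)$, and if $a=\Phi(c^*)$ the only limit point is $c^*$. This
proves the inequality and the ``only if'' part. The ``if'' part is
\eqref{Phi}.
\end{proof}

By Condition A the load $\rho_1=1+c^*/L$ is available for all large $L$,
so the bound $\Phi(c^*)$ is attained. The two lemmas therefore prove the
main theorem.

\begin{thm}\label{thmmain}
Let $\lambda$, $j_1,j_2>0$ and $B_2$ be given, with $0<\rho_2<1$, and
assume Condition A. Optimal controls exist. They are exactly the controls
with $L(\rho_1-1)\to c^*$, and their limiting cost is $\Phi(c^*)$. In
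particular, with $\kappa=j_2\rho_2/(1-\rho_2)$:
\smallskip

$\bullet$ If $j_1=\kappa$, then $\rho_1=1$ is optimal, with limiting cost
$j_1v$.
\smallskip

$\bullet$ If $j_1>\kappa$, then the optimal controls are those with
$\rho_1=1+\delta(L)$ and $L\delta(L)\to C$, where $C>0$ is the unique
minimizer of \eqref{upper}.
\smallskip

$\bullet$ If $j_1<\kappa$, then the optimal controls are those with
$\rho_1=1-\delta(L)$ and $L\delta(L)\to C$, where $C>0$ is the unique
minimizer of \eqref{lower}.
\end{thm}

If the cost is defined with $p_2^*$ in place of $p_2$, then by
\eqref{time} formula \eqref{cost} holds with $\kappa=j_2/(1-\rho_2)$. With
this value of $\kappa$, the theorem and its proof are unchanged.

\section{\bf The functional $J^{lower}$}

For $\rho_1=1-\delta$ and $L\delta\to C>0$, it is asserted in
\cite[Theorem 4.3]{A07} that $Lp_1\to C\mathrm{e}^{v/(2C)}$. This leads to
the functional \cite[(5.3)]{A07}, which in our notation is
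\begin{equation}\label{old}
C\left[(j_1+\kappa)\mathrm{e}^{v/(2C)}-\kappa\right].
\end{equation}
The derivation reads off the $L$th coefficient of a generating function
from its value at $1-1/L$. The Hardy--Littlewood theorem does not justify
this step, since the function itself changes with $L$.

Exponential $B_1$ gives a direct check. In this case $v=2$ and
$\Prob\{A_1>k\}=(\rho_1/(1+\rho_1))^{k+1}$. The solution of
\eqref{renewal} is $F(n)=p(1+\rho_1+\cdots+\rho_1^n)$ for $1\leq n\leq L$.
Together with \eqref{balance}, this gives
$Lp_1\to C/(1-\mathrm{e}^{-C})$. That limit is $\psi(-C)$, and not
$C\mathrm{e}^{1/C}$.

The error also changes the recommended control. With $y=v/(2C)$, the
derivative of \eqref{old} in $C$ is
$(j_1+\kappa)\mathrm{e}^y(1-y)-\kappa$, which is negative for
$0<C\leq v/2$. So the minimizer of \eqref{old} always exceeds $v/2$. On
the other hand, \eqref{Phi} shows that $c^*$ solves
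\begin{equation}\label{root}
h'(c^*/v)=\frac{j_1-\kappa}{j_1+\kappa},\qquad
h'(x)=\coth x-\frac{x}{\sinh^2x}.
\end{equation}
Take $j_1=2$ and $\kappa=3$. Since $h'$ is odd and increasing and
$h'(1/2)=0.32\ldots>1/5$, the optimal value $C=-c^*$ is less than $v/2$.
By Theorem \ref{thmmain}, the control obtained by minimizing \eqref{old}
is not optimal.

No priority is claimed for the expression \eqref{lower}. It has the form
familiar from heavy-traffic limits for finite waiting rooms \cite{Whitt},
and the case $\rho_1=1-\delta$ of the dam is taken up again in
\cite{Abatch}.

\section{\bf Concluding remarks}

The whole solution comes from the identity \eqref{count}. As $n\to\infty$
it gives the balance equation \eqref{balance}, which confines every
control of bounded cost to loads $1+O(1/L)$. For $n\leq L$ it gives the
bounds \eqref{bounds}, which determine the limiting cost at those loads.

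The proof also shows where each moment enters. The distribution $B_2$
enters only through its mean, in \eqref{balance} and \eqref{time}. The
second moment of $B_1$ fixes the mean of $Y$, and the third is used only
to bound the variance of $Y$. Under Condition A, the three cases of the
theorem reduce to the single rule $\rho_1=1+c^*/L+o(1/L)$, with $c^*$
given by \eqref{root}.

\end{document}
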